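\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Dichotomy}
\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\FO}{\mathsf{FO}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\CoR}{\mathrm{CoR}}
\newcommand{\ML}{\mathcal{ML}^{\star}}
\newcommand{\Cone}{\mathsf{C}^{1}}
\newcommand{\Sig}{\mathsf{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\ar}{\operatorname{ar}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{^{\smile}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\win}[1]{[\![#1]\!]}

\title{A Short Proof of the Dichotomy for\\ Bounded-Variable Query Evaluation\\[1ex]
\large One Hard Sentence and Three Direct Translations}
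\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakamura and Uezato classified the fragments between $k$-variable primitive positive logic ($\PP^k$) and first-order logic ($\FO^k$) by whether their sentences can be evaluated in $O(m^{k-\eps})$ time on structures with $m$ tuples. The hard side of their dichotomy assumes the Sparse MAX-3-SAT hypothesis. We give a short, self-contained proof of the whole theorem.
For each $k\ge4$ we write down one $\PP^k$-sentence over one binary relation such that an $O(m^\kappa)$-time algorithm for it, with $\kappa\ge1$, solves MAX-3-SAT with $N$ variables and $M$ clauses in $2^{\kappa N/k}\poly(N,M)$ time. The reduction needs no orthogonal vectors, no sparsity of the clauses, and no parameter depending on $\eps$. The hypothesis has recently been refuted, which makes the hard side vacuous as an implication. We do not use the refutation, and the reduction holds unconditionally.
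For the tractable cases ($k\le3$, or a unary signature), each algorithm takes one paragraph. Writing down its steps symbolically gives the reduction to the calculus of relations, to a Boolean modal logic, or to one-variable counting logic.
\end{abstract}

\section{Introduction}

A first-order sentence $\varphi$ with $k$ variable names can be evaluated on an $n$-element structure in $O(|\varphi|\,n^k)$ time, by tabulating its subformulas~\cite{Vardi}. For a sparse structure the natural size measure is the number $m$ of tuples, and the corresponding bound is $m^k$. Nakamura and Uezato~\cite{NU} asked when this exponent can be lowered. They gave an answer for every fragment that contains $\PP^k$, the $k$-variable formulas built with $\exists$ and $\land$ alone.

Their proof has many stages. Hardness passes from Sparse MAX-SAT through an exact inner product problem and two hyperclique problems on orthogonal vectors. It ends with a sentence whose length is tuned to $\eps$. The algorithms pass through a variable-preserving elimination of ternary relations, two translation theorems from earlier papers, and an analysis of realizable types.

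\paragraph{Main Question.} \emph{How much of this machinery does the dichotomy need?}

\subsection{Our contribution}

We prove the theorem in full from first principles. The only outside result we use is fast matrix multiplication.

\begin{maintheorem}[{\cite[Theorem~7]{NU}}; see Theorem~\ref{thm:main}]
Let $k\ge2$, let $\Sig$ be a relational signature, and let $\PP^k[\Sig]\subseteq\mathcal F\subseteq\FO^k[\Sig]$.
\begin{itemize}
\item If $k\le3$ or $\Sig$ is unary, there is $\eps>0$ such that the sentences of $\mathcal F$ can be evaluated in $2^{O(|\varphi|)}m^{k-\eps}$ time.
\item Otherwise, under the Sparse MAX-3-SAT hypothesis, for each $\eps>0$ some fixed sentence of $\PP^k[\Sig]$ cannot be evaluated in $O(m^{k-\eps})$ time.
\end{itemize}
\end{maintheorem}

The proof is simpler in the following ways.
\begin{itemize}
\item \emph{Hardness is a direct reduction from MAX-3-SAT.} The elements of the structure are partial assignments, and an edge says that one is a restriction of another. Restriction is a function, so the structure is automatically sparse. There is no parameter to balance. One sentence therefore serves for all $\eps$, as asked in \cite[Question~1]{NU}, and the number of clauses is unrestricted.
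\item \emph{Ternary relations are not eliminated.} In $\FO^3$, only $O(|\varphi|m)$ pairs extend to a triple that satisfies a three-variable atom. For these pairs we try every witness. For all other pairs we use a Boolean matrix product. The same preparation handles $\FO^2$.
\item \emph{The unary case is the naive algorithm on a small substructure.} The lemma that discards isolated elements also lets us keep just $k$ elements of each type.
\end{itemize}

\subsection{Related work}

\subsubsection{The status of the hypothesis}
Soon after \cite{NU} appeared, MAX-3-SAT was shown to be solvable exponentially faster than exhaustive search~\cite{ALPPW,CIMY,Fischer}. Lampis and Lu~\cite{LL} then gave a $2^{O(|\varphi|)}m^{k-\eps_k}$-time algorithm for all of $\FO^k$, with $\eps_k>0$. So both the assumption and the conclusion of the hard side are false. One could formally dispose of the hard side by citing these algorithms, but that moves the work into the citation and loses the reduction. We prove the reduction itself, for every exponent (Theorem~\ref{thm:hard}). That statement is unaffected by the refutation.

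\subsubsection{Hard patterns of bounded treewidth}
Splitting the variables and guessing how many clauses each part satisfies is due to Williams~\cite{Williams}; see \cite{LVW} for clauses of greater width. Our arrangement into rows and blocks is the one Bringmann and Slusallek~\cite{BS} use for dense graphs. They join two partial solutions whenever these are compatible, which creates too many edges for a bound in terms of $m$. Our change is to route each comparison through the part that the two have in common.

The result can be viewed as an embedding in the sense of \cite{Marx,FKZ}, extended to hypercliques in \cite{DMPSS}. Bringmann and Gorbachev~\cite[\S7]{BG} give patterns of treewidth $t$ and clique embedding power $t+1$. This is the counterpart of the case $q=2$ of Lemma~\ref{lem:several}, whereas the dichotomy needs $q=3$. Marking vertices by directed cycles is a standard device, also used in \cite{NU}.

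\subsubsection{Algorithms and translations}
Expanding the body of each quantifier into disjunctive normal form is the usual route from $\FO^3$ to the calculus of relations~\cite{TG,Nakamura}, and from $\FO^2$ to modal logic~\cite{LSW}. The counting step for $\FO^2$ comes from \cite[Lemma~9.1]{GIKW} and \cite{NU}.

Lampis and Lu~\cite[\S3]{LL} already have a short proof of the running time for $\FO^3$. They count witnesses by matrix multiplication and correct the counts on the listed triples. Our algorithm is of similar length. It replaces their counts by a direct search, and so it also yields the reduction to the calculus of relations. Treating the pairs that occur in a tuple separately is the idea behind guarded-pairing in \cite{NU}. We apply it to a single product, with no induction over encodings of variables. A calculus for general $k$ is developed in \cite{Calculus}.

Deleting surplus twins is a well-known argument; see \cite{Lampis}. The translation of monadic logic into counting quantifiers is treated in \cite{MH,NU}.

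\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:statement} states the dichotomy. Section~\ref{sec:hard} proves hardness. Sections~\ref{sec:fo3}, \ref{sec:fo2} and~\ref{sec:unary} treat three variables, two variables and unary signatures. Section~\ref{sec:further} records one consequence and one question.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{NU}. Let $[r]=\{1,\dots,r\}$. A signature $\Sig$ consists of relation symbols of positive arity. We write $\ar(\Sig)$ for the supremum of the arities, with $\ar(\emptyset)=0$. A structure $\bA$ has a nonempty universe $A=[n]$ and is given by $n$ and the lists of its tuples. Let $m$ be the number of tuples, or $1$ if there are none. Only the symbols that occur in the input sentence are part of the input structure.

$\FO^k[\Sig]$ is first-order logic with equality over $\Sig$, with the variables $x_1,\dots,x_k$, which may be requantified. $\PP^k[\Sig]$ is its fragment built from atoms by $\land$ and $\exists$. We regard $\forall$ as short for $\lnot\exists\lnot$. Formulas may share subformulas, that is, they are DAGs. The size $\ell=|\varphi|$ counts nodes and edges, so it bounds both the number of subformulas and the arities. \emph{Model checking} is the problem of deciding whether $\bA\models\varphi$.

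We work on a word RAM with logarithmic word size, and $k$ is a constant. As in \cite{NU}, we write $O(n^\omega)$ for the time to multiply two $n\times n$ Boolean matrices, where $2\le\omega<3$.

Two elements are \emph{twins} if exchanging them is an automorphism of $\bA$.

\begin{lemma}\label{lem:twins}
Let $B\subseteq A$ be such that every element outside $B$ has at least $k$ twins in $B$. Then $\bA$ and its substructure induced on $B$ satisfy the same $\FO^k$-sentences.
\end{lemma}
\begin{proof}
We show by induction that the two structures agree on every $\FO^k$-formula under every valuation into $B$. The only nontrivial case is a formula $\exists x_i\,\chi$ with a witness $c\notin B$ in $\bA$. Some twin $b\in B$ of $c$ differs from the values of the other $k-1$ variables. Exchanging $b$ and $c$ fixes those values, so $b$ is a witness too.
\end{proof}

Elements that occur in no tuple are twins of one another, so we keep at most $k$ of them. Doing this and renumbering the universe takes $O(\ell m)$ time with a lazily initialized array. All our algorithms start with this step, so we assume
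\begin{equation}\label{eq:n}
n\le \ell m+k .
\end{equation}

\section{Dichotomy Theorem: Precise Statement and Technical Overview}\label{sec:statement}

MAX-$q$-SAT asks for the largest number of simultaneously satisfiable clauses, given $M$ clauses of at most $q$ literals each over $N$ variables. The \emph{Sparse MAX-3-SAT hypothesis}~\cite{AVW} asserts that for every $\delta>0$ there is $d$ such that MAX-3-SAT with at most $dN$ clauses has no $O(2^{(1-\delta)N})$-time algorithm.

The tractable cases involve three target languages, $\CoR$, $\ML$ and $\Cone$, defined in Sections~\ref{sec:fo3}--\ref{sec:unary}. We say that model checking \emph{reduces to} such a language if the following holds. From $\varphi$ alone one can compute an expression of the language, as a DAG, in $2^{O(|\varphi|)}$ time. From $\varphi$ and $\bA$ one can compute a structure and an element of it in $\poly(|\varphi|)\,m$ time. The expression holds at that element if and only if $\bA\models\varphi$.

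\begin{theorem}[Dichotomy in the sparse setting]\label{thm:main}
Fix $k\ge2$, a signature $\Sig$, and a class $\mathcal F$ with $\PP^k[\Sig]\subseteq\mathcal F\subseteq\FO^k[\Sig]$.

\smallskip\noindent\textbf{Tractable cases.} In each of the following cases, model checking for $\mathcal F$ has the stated running time and reduces to the stated language. In particular, it takes $2^{O(|\varphi|)}m^{k-\eps}$ time for some $\eps>0$.
\begin{center}\upshape
\begin{tabular}{l|l|l}
case & running time & language\\\hline
$\ar(\Sig)=0$ & $O(|\varphi|)$ & $\Cone$\\
$\ar(\Sig)=1$ & $2^{O(|\varphi|)}m$ & $\Cone$\\
$k=2$ and $\ar(\Sig)\ge2$ & $2^{O(|\varphi|)}m$ & $\ML$\\
$k=3$ and $\ar(\Sig)\ge2$ & $2^{O(|\varphi|)}m^{\omega}$ & $\CoR$
\end{tabular}
\end{center}

\noindent\textbf{Hard cases.} Let $k\ge4$ and $\ar(\Sig)\ge2$, and assume the Sparse MAX-3-SAT hypothesis. Then there is one sentence in $\PP^k[\Sig]$ that cannot be evaluated in $O(m^{k-\eps})$ time for any $\eps>0$. Hence model checking for $\mathcal F$ has no $f(|\varphi|)\,m^{k-\eps}$-time algorithm for any function $f$ and any $\eps>0$.
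\end{theorem}

This is the theorem of \cite{NU}, except that the hard sentence no longer depends on $\eps$.

\subsection{Technical overview of the hardness result}

\begin{theorem}[Section~\ref{sec:hard}]\label{thm:hard}
Fix $k>q\ge2$. There is an equality-free $\PP^k$-sentence $\varphi_{k,q}$ over one binary symbol $E$ with the following property. If $\varphi_{k,q}$ can be evaluated in $O(m^\kappa)$ time for some $\kappa\ge1$, then MAX-$q$-SAT can be solved in $2^{\kappa N/k}\poly(N,M)$ time.
\end{theorem}

The $k$ outer variables of the sentence each guess $N/k$ bits of an assignment. A clause involves at most $q<k$ of these guesses, so a variable name is always free for checking it.

Theorem~\ref{thm:hard} gives the hard cases of Theorem~\ref{thm:main}. Take $q=3$ and a symbol $R\in\Sig$ of arity at least $2$. Replace each atom $E(u,v)$ by $R(u,v,\dots,v)$ and each edge $(a,b)$ by $(a,b,\dots,b)$. This preserves truth and $m$. Suppose that the resulting sentence can be evaluated in $O(m^{k-\eps})$ time, where we may assume $\eps\le1$. Then, for every $d$, MAX-3-SAT with at most $dN$ clauses takes $2^{(1-\eps/k)N}\poly(N)$ time. This contradicts the hypothesis for $\delta=\eps/(2k)$.

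\subsection{Technical overview of the algorithms}

The tractable cases of Theorem~\ref{thm:main} are the next three statements.

\begin{theorem}[Section~\ref{sec:fo3}]\label{thm:fo3}
Over any signature, model checking for $\FO^3$ takes $2^{O(|\varphi|)}m^\omega$ time and reduces to $\CoR$.
\end{theorem}

\begin{theorem}[Section~\ref{sec:fo2}]\label{thm:fo2}
Over any signature, model checking for $\FO^2$ takes $2^{O(|\varphi|)}m$ time and reduces to $\ML$.
\end{theorem}

\begin{theorem}[Section~\ref{sec:unary}]\label{thm:unary}
Fix $k$, and let $\ar(\Sig)\le1$. Model checking for $\FO^k[\Sig]$ takes $\poly(|\varphi|)\,m+2^{O(|\varphi|)}$ time and reduces to $\Cone$. If $\ar(\Sig)=0$, it takes $O(|\varphi|)$ time.
\end{theorem}

In each case we give the algorithm first and then express its steps in the target language. The running times do not rely on the translations.

\section{Hardness: Reducing MAX-$q$-SAT to $\PP^k$}\label{sec:hard}

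Fix $k>q\ge2$ and an instance of MAX-$q$-SAT. After adding fewer than $kq$ unused variables, split the variables into $kq$ \emph{cells} of equal size, indexed by $[k]\times[q]$. A \emph{block} is a set of $q$ cells, so it contains $N/k$ variables. The \emph{rows} $T_i=\{i\}\times[q]$, for $i\in[k]$, are blocks that partition the cells. The variables of each clause lie in some block. Charge the clause to one such block.

A \emph{quota} $s$ gives each block $T$ a number $s_T\in\{0,\dots,M\}$. It is \emph{feasible} if some assignment satisfies, for every $T$, at least $s_T$ of the clauses charged to $T$. The optimum of the instance is the maximum of $\sum_T s_T$ over the feasible quotas. The number of blocks is constant, so there are only $\poly(M)$ quotas. It remains to test one quota for feasibility.

\subsection{To $\PP^k$ with several binary relations}

The universe of the structure $\bA_s$ is the disjoint union of the following sets.
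\begin{itemize}
\item For each cell $g$, the set $U_g$ of all assignments to its variables.
\item For each block $T$, the set $U_T$ of the assignments to its variables that satisfy at least $s_T$ of the clauses charged to $T$.
\end{itemize}
For each block $T$ and each $g\in T$, the structure has the relation
\[
E_{g,T}=\{(v|_g,\,v): v\in U_T\}\subseteq U_g\times U_T ,
\]
where $v|_g$ is the restriction of $v$ to the cell $g$. Thus $\bA_s$ has $O(2^{N/k})$ elements and tuples, and it can be built in $2^{N/k}\poly(N,M)$ time. Consider the sentence
\[
\psi\;=\;\exists x_1\cdots\exists x_k\ \bigwedge_{T}\ \exists y\ \bigwedge_{g=(i,j)\in T}\ \exists z\,\bigl(E_{g,T_i}(z,x_i)\land E_{g,T}(z,y)\bigr),
\]
where $T$ ranges over all blocks. It depends only on $k$ and $q$.

\begin{lemma}\label{lem:several}
The sentence $\psi$ can be written with $k$ variables, and $\bA_s\models\psi$ if and only if $s$ is feasible.
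\end{lemma}
\begin{proof}
A block $T$ has $q<k$ cells, so it misses some row $T_h$. The conjunct for $T$ does not mention $x_h$, and we use $x_h$ as the name of $y$. The scope of each $z$ mentions only two other variables, $x_i$ and $y$. Since $k\ge3$, a name is available for $z$.

If an assignment $\sigma$ meets the quota, then $x_i=\sigma|_{T_i}$, $y=\sigma|_T$ and $z=\sigma|_g$ are witnesses for $\psi$. Conversely, suppose that $\psi$ holds. Each $x_i$ lies in $U_{T_i}$, so together they form a total assignment $\sigma$. For a block $T$, the witness $y$ lies in $U_T$, and the witnesses $z$ show that $y$ agrees with $\sigma$ on every cell of $T$. So $\sigma|_T=y\in U_T$ for every $T$, which says that $\sigma$ meets the quota.
\end{proof}

\subsection{To $\PP^k$ with one binary relation}

Call the cells and the blocks \emph{colors}, and let $C$ be their number. Give the colors $\gamma$ distinct lengths $\lambda_\gamma\in\{C,\dots,2C-1\}$. None of these lengths divides another. Form a directed graph $\bB_s$, with edge relation $E$, as follows. Start with the union of the relations $E_{g,T}$. For each color $\gamma$, add a new directed cycle $Z_\gamma$ of length $\lambda_\gamma$, and an edge from every element of $U_\gamma$ to one vertex of $Z_\gamma$. This graph has $O(2^{N/k})$ vertices and edges.

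\begin{lemma}\label{lem:one}
Each $E_{g,T}$ is defined in $\bB_s$ by an equality-free $\PP^3$-formula that depends only on $k,q,g,T$.
\end{lemma}
\begin{proof}
Let $\mathrm{walk}_1(u,v)=E(u,v)$ and $\mathrm{walk}_{t+1}(u,v)=\exists u'\,(\mathrm{walk}_t(u,u')\land E(u',v))$, where $u'$ is a name other than $u$ and $v$. Three names suffice. Put
\[
\mathrm{col}_\gamma(x)=\exists u\,\bigl(E(x,u)\land\mathrm{walk}_{\lambda_\gamma}(u,u)\bigr).
\]
The graph is acyclic outside the new cycles, and no edge leaves a cycle. So every closed walk winds around one of the cycles, and a closed walk of length $\lambda_\gamma$ lies in $Z_\gamma$. Hence $\mathrm{col}_\gamma$ defines $U_\gamma\cup Z_\gamma$.

An edge that starts in $Z_g$ ends in $Z_g$, and an edge that ends in $Z_T$ starts in $U_T\cup Z_T$. So the edges from $U_g\cup Z_g$ to $U_T\cup Z_T$ are exactly those of $E_{g,T}$. The required formula is $\mathrm{col}_g(z)\land E(z,y)\land\mathrm{col}_T(y)$.
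\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Obtain $\varphi_{k,q}$ by substituting these formulas for the atoms of $\psi$. As $k\ge3$, no further names are needed. Every variable of $\psi$ occurs in an atom, so no cycle vertex can be a witness for it. Thus $\bB_s\models\varphi_{k,q}$ if and only if $s$ is feasible. Building $\bB_s$ and running the assumed algorithm for each of the $\poly(M)$ quotas takes $2^{\kappa N/k}\poly(N,M)$ time.
\end{proof}

\section{$\FO^3$ Model Checking via Tarski's $\CoR$}\label{sec:fo3}

\subsection{Reducing to one kind of quantifier step}\label{sec:step}

In this subsection $k\in\{2,3\}$. We may assume that $\varphi$ begins with a quantifier, by adding a vacuous one.

For an atom $\alpha$, let $\alpha^{\bA}$ be the relation that it defines on its distinct variables, taken in the order of their indices. This relation has at most $\max(m,n)$ tuples. It is found by one scan of the relevant list, or of $A$ in the case of an equality.

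An atom is \emph{full} if it contains all $k$ variables. Let $W\subseteq A^k$ be the union of $\alpha^{\bA}$ over the full atoms $\alpha$ of $\varphi$. By \eqref{eq:n}, we have $|W|\le\ell m+n=O(\ell m)$. In $\poly(\ell)\,m$ time, radix sort lists $W$ in order and labels each tuple with the full atoms that it satisfies.

A \emph{piece} is a subformula that is either an atom that is not full, or begins with a quantifier. For each piece fix a \emph{missing variable} that is not free in it; for $\exists x_i\,\chi$ take $x_i$. The \emph{table} of the piece is the subset of $A^{k-1}$ that it defines on the other variables. The table of $\varphi$ is $A^{k-1}$ or $\emptyset$, according to whether $\bA\models\varphi$.

We compute the tables from the inside out. Those of atoms are read from $\alpha^{\bA}$. For quantified pieces it suffices to treat $\exists x_k\,\chi$, since the other variables differ only by a permutation of coordinates.

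\begin{lemma}\label{lem:step}
In $2^{O(\ell)}$ time, a piece $\exists x_k\,\chi$ can be rewritten as a disjunction of at most $2^\ell$ formulas
\[
\theta_k\land\exists x_k\,(\theta_1\land\dots\land\theta_{k-1}\land\eta).
\]
Here $\theta_i$ is a conjunction of possibly negated pieces of $\chi$ with missing variable $x_i$, and $\eta$ is a conjunction of possibly negated full atoms. Either $\eta$ is \emph{sparse}, meaning that one of its atoms is unnegated, or $\eta$ defines $A^k\setminus W$.
\end{lemma}
\begin{proof}
The formula $\chi$ is a Boolean function of its own pieces and of the full atoms of $\varphi$, at most $\ell$ arguments in all. Write it as the disjunction of the satisfying rows of its truth table. Group the literals in each row, distribute $\exists x_k$ over the disjunction, and move $\theta_k$ out of its scope. If $\eta$ is not sparse, it negates every full atom of $\varphi$.
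\end{proof}

Note that a sparse $\eta$ is false outside $W$. Apart from Boolean operations on tables, the whole evaluation now consists of at most $\ell2^\ell$ \emph{steps} of one kind:
\begin{quote}
given the tables of $\theta_1,\dots,\theta_{k-1}$, compute the table $X$ of $\exists x_k\,(\theta_1\land\dots\land\theta_{k-1}\land\eta)$.
\end{quote}

\subsection{The algorithm}

Let $k=3$, and let $P$ and $Q$ be the tables of $\theta_2$ and $\theta_1$. A step asks for
\[
X=\{(a,b): P(a,c)\land Q(b,c)\land\eta(a,b,c)\text{ for some }c\in A\}.
\]
Let $G=\{(w_1,w_2):w\in W\}$. For each of the $O(\ell m)$ pairs $(a,b)\in G$, try all $n$ values of $c$, reading $\eta(a,b,c)$ from the sorted list $W$. For $(a,b)\notin G$, no triple $(a,b,c)$ lies in $W$. So $X\setminus G$ is empty if $\eta$ is sparse. Otherwise $X$ agrees outside $G$ with the Boolean matrix product $PQ^{\mathsf T}$.

A step thus takes $\poly(\ell)\,mn+O(n^\omega)$ time, and a Boolean operation on tables takes $O(n^2)$ time. By \eqref{eq:n} and $\omega\ge2$, the total is $2^{O(\ell)}m^\omega$.

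\subsection{The algorithm as a $\CoR$ term}

The terms of the calculus of relations $\CoR$~\cite{Tarski} denote binary relations. They are built from binary symbols and the identity $\mathsf{id}$ by union, intersection, complement $t^-$, converse $t\conv$ and composition $t\comp t'$. Let $\top=\mathsf{id}\cup\mathsf{id}^-$. A term holds at an element $a$ if it contains $(a,a)$.

Define a structure on $A\sqcup W$ with the following relations: the identity $V$ on $A$; the projections $\pi_i=\{(w,w_i):w\in W\}$ for $i\in[3]$; and a relation $R_\alpha$ for each atom $\alpha$. If $\alpha$ has two variables, $R_\alpha$ is $\alpha^{\bA}$. If it has one or three, $R_\alpha$ is the identity on $\alpha^{\bA}$, which is a subset of $A$ or of $W$. This structure is built in $\poly(\ell)\,m$ time.

We give a term for each table. The term $\square=V\comp\top\comp V$ denotes $A^2$, so all Boolean operations on tables are available. The table of an atom is $R_\alpha$ if it has two variables, and $R_\alpha\comp\square$ or its converse if it has one.

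For a step, put $S=(\pi_1\comp\pi_1\conv)\cap(\pi_2\comp\pi_2\conv)$. This relates the triples of $W$ that share their first two entries. For a full atom $\alpha$ we have $\alpha^{\bA}\subseteq W$, so $S\comp R_\alpha\comp\pi_3$ denotes $\{(w,c)\in W\times A:\alpha(w_1,w_2,c)\}$. Let
\[
H=(\pi_1\comp P)\cap(\pi_2\comp Q)\cap\bigcap_{\alpha\text{ full}}(S\comp R_\alpha\comp\pi_3)^{\pm},
\]
where $\pm$ is a complement if $\eta$ negates $\alpha$, and nothing otherwise. Then $(w,c)\in H$ if and only if $c$ is a witness for the pair $(w_1,w_2)$. Therefore
\[
X\cap G=\pi_1\conv\comp\bigl(\pi_2\cap(H\comp\top)\bigr).
\]
If $\eta$ is sparse, this is all of $X$. Otherwise we add $X\setminus G=(P\comp Q\conv)\cap(\pi_1\conv\comp\pi_2)^-$.

Each step adds $O(\ell)$ nodes to the DAG. The term for $\varphi$ therefore has size $2^{O(\ell)}$, and we evaluate it at any element of $A$. This proves Theorem~\ref{thm:fo3}.\qed

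\section{$\FO^2$ Model Checking via Boolean Modal Logic $\ML$}\label{sec:fo2}

\subsection{The algorithm}

Apply Section~\ref{sec:step} with $k=2$. Tables are now subsets of $A$. Let $Q$ be the table of $\theta_1$. A step asks for
\[
X=\{a:\eta(a,b)\text{ for some }b\in Q\}.
\]
If $\eta$ is sparse, one scan of $W$ finds $X$. Otherwise $a\in X$ if and only if fewer than $|Q|$ elements $b\in Q$ have $(a,b)\in W$, and one scan of $W$ computes all these counts. A step takes $\poly(\ell)\,m$ time, so the total is $2^{O(\ell)}m$.

\subsection{The algorithm as an $\ML$ formula}

The terms of $\ML$~\cite{NU} are built from binary symbols and $\mathsf{id}$ by converse, union, intersection and difference. Its formulas are built from unary symbols and the constant true by Boolean connectives and two modalities. The \emph{box} $[t]\theta$ holds at $a$ if every $b$ with $(a,b)\in t$ satisfies $\theta$. The \emph{window} $\win{t}\theta$ holds at $a$ if every $b$ that satisfies $\theta$ has $(a,b)\in t$.

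Use the structure on $A$ that has the unary or binary relation $R_\alpha=\alpha^{\bA}$ for each atom $\alpha$. The tables of atoms are then unary symbols. The set $W$ is denoted by the union $t_W$ of the binary $R_\alpha$, or by $\mathsf{id}\setminus\mathsf{id}$ if there are none. A sparse $\eta$ is denoted by a term $t_\eta$: intersect the $R_\alpha$ of its unnegated atoms and subtract those of the others. The two cases of a step read
\[
X=\lnot[t_\eta]\lnot Q\qquad\text{and}\qquad X=\lnot\win{t_W}Q .
\]
For a quantifier $\exists x_1$, take the converses of these terms. The formula for $\varphi$ has size $2^{O(\ell)}$ as a DAG, and we evaluate it at any element. This proves Theorem~\ref{thm:fo2}.\qed

\section{Monadic $\FO^k$ Model Checking via $\Cone$}\label{sec:unary}

\subsection{The algorithm}

Suppose that $\varphi$ contains $p\le\ell$ relation symbols, all unary. The \emph{type} $\tau\in\{0,1\}^p$ of an element records which of them hold at it. Elements of the same type are twins. By Lemma~\ref{lem:twins}, we may keep $k$ elements of each type, or all of them if there are fewer. This takes $\poly(\ell)\,m+2^{O(\ell)}$ time and leaves at most $k2^p$ elements. The naive algorithm then takes $O(\ell\,(k2^p)^k)=2^{O(\ell)}$ time.

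If $\ar(\Sig)=0$, then $n\le k$ after the preprocessing of Section~\ref{sec:prelim}, and the naive algorithm takes $O(\ell)$ time.

\subsection{The algorithm as a $\Cone$ sentence}

The logic $\Cone$ has one variable $x$, unary atoms, truth constants, Boolean connectives, and counting quantifiers. We need only the quantifiers $\exists^{\ge j}x$, meaning ``for at least $j$ elements $x$''.

Let $\mathbb K$ be the structure on $K=\{0,1\}^p\times[k]$ in which $(\tau,j)$ has type $\tau$. For $e=(\tau,j)$, let $\rho_e$ be the sentence $\exists^{\ge j}x\,\tau(x)$, where $\tau(x)$ is the conjunction of literals that describes $\tau$. Call $e$ \emph{present} if $\bA\models\rho_e$. The small structure above is isomorphic to the substructure $\mathbb K'$ of $\mathbb K$ induced on the present elements.

For a subformula $\chi$ and a valuation $v$ of $x_1,\dots,x_k$ in $K$, define a $\Cone$-sentence $\chi^v$ as follows. An atom is replaced by its truth value in $\mathbb K$ under $v$. The Boolean connectives are kept, and
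\[
(\exists x_i\,\chi)^v=\bigvee_{e\in K}\bigl(\rho_e\land\chi^{v[x_i\mapsto e]}\bigr).
\]
By induction, if the free variables of $\chi$ have present values under $v$, then $\bA\models\chi^v$ if and only if $\chi$ holds in $\mathbb K'$ under these values. So $\varphi^v$ is equivalent to $\varphi$, for any $v$. There are at most $\ell|K|^k$ pairs $(\chi,v)$, and each adds $O(|K|)$ nodes and edges to the DAG. The size is thus $2^{O(\ell)}$. This proves Theorem~\ref{thm:unary} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Further Consequences and Open Problems}\label{sec:further}

\subsection{Hypercliques}

The sentence $\varphi_{k,q}$ also detects hypercliques. A $t$-hyperclique in a $q$-uniform hypergraph is a set of $t$ vertices all of whose $q$-element subsets are hyperedges.

\begin{corollary}
Fix $k>q\ge2$ and $\kappa\ge1$. If $\varphi_{k,q}$ can be evaluated in $O(m^\kappa)$ time, then a $kq$-hyperclique in a $q$-uniform hypergraph with $D$ vertices can be detected in $O(D^{q\kappa})$ time.
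\end{corollary}
\begin{proof}
In Section~\ref{sec:hard}, let each $U_g$ be a copy of the vertex set, and let $U_T$ consist of the bijections from $T$ onto a hyperedge. The resulting graph has $O(D^q)$ vertices and edges. As in Lemmas~\ref{lem:several} and~\ref{lem:one}, it satisfies $\varphi_{k,q}$ if and only if some map from cells to vertices sends every block onto a hyperedge. Any two cells lie in a common block, so such a map is injective. Its image is a $kq$-hyperclique, and every $kq$-hyperclique gives such a map.
\end{proof}

\subsection{The exponent of $\PP^k$}

For $k\ge4$, the best exponent of $m$ for $\PP^k$ is now known to be less than $k$~\cite{LL}. Theorem~\ref{thm:hard} and the corollary turn any improvement of this exponent into algorithms for MAX-$q$-SAT and for hypercliques. We do not know whether our sentences are the hardest ones.

\begin{question}
Let $k\ge4$. If $\varphi_{k,k-1}$ can be evaluated in $O(m^\kappa)$ time, can every fixed $\PP^k$-sentence be evaluated in $m^{\kappa+o(1)}$ time?
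\end{question}

\end{document}
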